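\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SP}{\operatorname{SP}}

\begin{document}
\title{Partial Anonymity and the Topology of Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A connected finite complex carries a continuous, unanimous, and anonymous social choice function for two or more voters only when it is contractible. We solve the existence problem when anonymity is demanded only under a given group $G$ of permutations of the voters, for every $G$ and every connected polyhedron with the homotopy type of a finite complex. If $G$ fixes a voter, a dictatorship is a solution. Otherwise the answer depends on two integers: the greatest common divisor $a$ of the sizes of the orbits of $G$, and the greatest common divisor $b$ of the orders of the groups which $G$ induces on them. A function exists exactly on the contractible spaces if $a>1$, exactly on the homotopy tori if $a=1<b$, and exactly on the $H$-spaces if $b=1$. The result is applied to linear preferences, to Lie groups, and to markets. For pairwise intersecting open convex market cones, limited arbitrage is equivalent to the existence of social choice functions on all unions of the cones precisely for the groups with $a>1$.
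\end{abstract}
\maketitle

\noindent 1. Introduction

\noindent 2. Definitions

\noindent 3. Social choice functions

\noindent 4. Symmetry and $H$-spaces

\noindent 5. Extensions of theorems of Chichilnisky, Heal, Weinberger, and Taylor

\noindent 6. Market cones and social choice

\noindent References

\section{Introduction}

The basic question of topological social choice is which spaces of preferences $P$ admit a continuous map $\Phi:P^k\to P$ that respects unanimity and treats the $k$ voters alike (Chichilnisky \cite{Ch80}). Such maps had been studied as \emph{means} by Aumann \cite{Au} and Eckmann \cite{Ec}. When $P$ is a connected finite complex and $k\ge2$, they exist only if $P$ is contractible (Chichilnisky and Heal \cite{CH}, Weinberger \cite{We}). This is the link through which Chichilnisky \cite{Ch93} connects social choice with markets: the market cones of an economy have a common point exactly when all their unions are acyclic.

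Equal treatment means here invariance under every permutation of the voters. Institutions usually have less symmetry than that. A legislature may have two chambers, and a council may be symmetric only under rotation of its seats. In the discrete theory it is customary to describe such arrangements by a subgroup $G$ of the symmetric group (Bubboloni and Gori \cite{BG}, Bartholdi et al.\ \cite{BH}). One would like to know how much diversity of preferences a society can accommodate in exchange for a given loss of symmetry.

We answer this question for every $G$ and every connected polyhedron $P$ with the homotopy type of a finite complex (Theorem 2). There are only four possible answers. The spaces on which a $G$-invariant social choice function exists are the contractible spaces, or the homotopy tori, or the $H$-spaces, or all spaces. The last case occurs when $G$ fixes a voter, and two greatest common divisors decide among the other three.

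Five voters already display all four cases. Seat them in a chamber of two and a chamber of three. If each chamber is to be fully anonymous, $P$ must be a torus up to homotopy. If the second chamber is required to be symmetric only under cyclic permutations, then every $H$-space admits a function, including $S^3$, $S^7$, and the rotation groups. The functions come from words which become symmetric in nilpotent groups. The obstruction comes from cohomology operations in symmetric products of spheres.

Apart from the results on full anonymity, the closest earlier work is that of Taylor on continuous solutions of equations. He showed that nontrivial idempotent identities force an abelian fundamental group \cite{Ta77}. He also determined the equations which can be solved on the circle, and showed that only trivial ones can be solved on the spheres other than $S^1,S^3,S^7$ and on several other spaces \cite{Ta00}; see \cite{Ta14} for a survey. Symmetric and cyclically symmetric maps of spheres were studied by Landweber \cite{La} and Ucci \cite{Uc}, among others. The appearance of tori is related to Hubbuck's theorem \cite{Hu} that a connected finite homotopy commutative $H$-space is a homotopy torus.

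The paper is arranged as follows. Section 2 fixes the terminology. Section 3 recalls the case of full anonymity, states the classification, and reduces it to homotopy theory. Section 4 contains the proof. In \S5 the classification is used to extend the classical impossibility theorems. In \S6 it is applied to the market cones of \cite{Ch93}.

\section{Definitions}

A \emph{polyhedron} is the space of a locally finite simplicial complex. Throughout, a \emph{space of preferences} $P$ is a connected polyhedron with the homotopy type of a finite complex. Connected compact smooth manifolds are examples, and so are connected finite unions of open convex sets in $\R^n$. The diagonal map is denoted $\Delta:P\to P^k$, and $G$ is a subgroup of the group $\Sym(k)$ of permutations of the voters $1,\dots,k$.

\begin{dfn}
A continuous map $\Phi:P^k\to P$ is \emph{$G$-anonymous} if
\[
\Phi(x_{\sigma(1)},\dots,x_{\sigma(k)})=\Phi(x_1,\dots,x_k)\qquad\text{for all }\sigma\in G.
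\]
It is \emph{unanimous} if $\Phi\Delta$ is the identity, and \emph{weakly unanimous} if $\Phi\Delta$ is onto on all homotopy groups. A \emph{$G$-social choice function} is a $G$-anonymous unanimous map.
\end{dfn}

Weak unanimity is condition 4.2.2 of \cite{Ch93}.

\begin{dfn}
Let $O_1,\dots,O_r$ be the orbits of $G$, and let $G_i\subset\Sym(O_i)$ be the group of permutations which $G$ induces on $O_i$. Put $n_i=|O_i|$, $g_i=|G_i|$, and
\[
a(G)=\gcd(n_1,\dots,n_r),\qquad b(G)=\gcd(g_1,\dots,g_r).
\]
\end{dfn}

Since $n_i$ divides $g_i$, the number $a(G)$ divides $b(G)$. We number the voters so that voter $i$ belongs to $O_i$ for $i\le r$.

\begin{dfn}
A connected space $X$ with base point $*$ is an \emph{$H$-space} if it has a based multiplication $X\times X\to X$ whose restrictions to $X\times *$ and $*\times X$ are homotopic to the identity. It is a \emph{homotopy torus} if it is homotopy equivalent to $(S^1)^d$ for some $d\ge0$.
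\end{dfn}

The multiplication of an $H$-space induces addition on homotopy groups. Hence the $t$th power map $\psi_t$, with any bracketing, induces multiplication by $t$. If a connected $CW$ complex $X$ has a based map $X\times X\to X$ whose restrictions to the two factors are homotopy equivalences, then precomposing with their inverses makes $X$ an $H$-space.

A connected $CW$ complex is \emph{simple} if its fundamental group is abelian and acts trivially on the higher homotopy groups. By a theorem of Serre, the homotopy groups of a simple space are all finitely generated if and only if its homology groups are (Spanier \cite[Chapter 9]{Sp}).

For a set $\ell$ of primes, $\ell'$ denotes the complementary set and $\Z_\ell$ the ring of rationals whose denominators have no prime factor in $\ell$. We use the following facts about localization \cite{HMR,MP}. A simple space $X$ has a localization $X\to X_\ell$, which tensors homotopy and reduced homology groups with $\Z_\ell$. It commutes with finite products and Postnikov sections. For empty $\ell$ it is the rationalization $X_0$. The space $X$ is the homotopy pullback of
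\begin{equation}\label{square}
X_\ell\longrightarrow X_0\longleftarrow X_{\ell'}.
\end{equation}
A rational $H$-space is a product of Eilenberg--Mac\,Lane spaces.

\section{Social choice functions}

\subsection{Full anonymity}
For the whole symmetric group the answer is known.

\begin{theorem}
For $k\ge2$, a space of preferences has a $\Sym(k)$-social choice function if and only if it is contractible.
\end{theorem}

Chichilnisky and Heal \cite{CH} proved this when a function is required for every $k$. For a single $k$ see Weinberger \cite{We}, and also Eckmann, Ganea, and Hilton \cite{EGH}.

\subsection{Partial anonymity}
Our main result is the following.

\begin{theorem}
Let $P$ be a connected polyhedron with the homotopy type of a finite complex, and let $G\subset\Sym(k)$. If $G$ fixes a voter, then $P$ has a $G$-social choice function. If $G$ fixes no voter, then $P$ has one if and only if

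{\rm(i)} $P$ is an $H$-space, in case $b(G)=1$;

{\rm(ii)} $P$ is a homotopy torus, in case $a(G)=1<b(G)$;

{\rm(iii)} $P$ is contractible, in case $a(G)>1$.

\noindent The same conditions are necessary and sufficient when unanimity is replaced by weak unanimity.
\end{theorem}

The proof is completed at the end of \S4.

\begin{ex}
The orbits and the order of $G$ do not determine the answer. The group generated by $(12)(345)$ and the group generated by $(345)$ and $(12)(34)$ both have order six, and they have the same orbits. The first has $b=1$ and the second has $b=2$, so only the first allows a function on $S^3$. The obstruction can also occur at an odd prime alone. On $3+4$ voters, the product of the cyclic group of order three with the alternating group $A_4$ has $a=1$ and $b=3$.
\end{ex}

\begin{ex}
Some finiteness assumption on $P$ is needed. There are noncontractible infinite complexes, with rational homotopy groups, which admit fully anonymous functions for every $k$ \cite{We}.
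\end{ex}

\subsection{Unanimity and the influence of a voter}

\begin{proposition}
If $\Psi:P^k\to P$ is $G$-anonymous and $\Psi\Delta$ is a homotopy equivalence, then $P$ has a $G$-social choice function.
\end{proposition}

\begin{proof}
Order the vertices, so that $P$ is the realization $|S|$ of a simplicial set. Then $P^k/G=|S^k/G|$ is a $CW$ complex containing the diagonal copy of $P$ as a subcomplex. Compose $\Psi$ with a homotopy inverse of $\Psi\Delta$. This gives a map $P^k/G\to P$ whose restriction to the diagonal is homotopic to the identity. By the homotopy extension property it is homotopic to a retraction.
\end{proof}

If $u:P'\to P$ and $v:P\to P'$ are inverse homotopy equivalences, a $G$-anonymous map $\Phi$ on $P$ gives the $G$-anonymous map $v\Phi u^k$ on $P'$. Thus both existence problems in Theorem 2 depend only on the homotopy type of $P$. Until the end of \S4 we take $P$ to be a finite complex with a base vertex $*$.

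Let $\Phi:P^k\to P$ be a based map. The \emph{influence} $e_j$ of voter $j$ is the endomorphism of the homotopy groups induced by $x\mapsto\Phi(*,\dots,x,\dots,*)$, with $x$ in position $j$. Then
\begin{equation}\label{lin}
\Phi_*(\alpha_1,\dots,\alpha_k)=e_1\alpha_1+\dots+e_k\alpha_k,
\end{equation}
where on $\pi_1$ the sum is read as a product. If $\Phi$ is $G$-anonymous, voters in the same orbit have the same influence. The next argument is of the kind used by Eckmann \cite{Ec} and Taylor \cite{Ta77}.

\begin{proposition}
Suppose that $G$ fixes no voter and that $\Phi$ is $G$-anonymous and weakly unanimous. Then $P$ is simple, its homotopy groups are finitely generated, and $P$ has a $G$-social choice function.
\end{proposition}

\begin{proof}
After a homotopy on $P^k/G$ we may assume that $\Phi$ is based. Let $\gamma\in\pi_1(P)$ and $\alpha\in\pi_n(P)$, $n\ge1$. A loop in one factor of $P^k$ acts trivially on the homotopy groups of any other factor, the action on $\pi_1$ being conjugation. Hence $e_j\gamma$ acts trivially on $e_l\alpha$ when $j\ne l$. This also holds when $j=l$, because $e_j=e_{j'}$ for some $j'\ne j$.

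By weak unanimity and (\ref{lin}), the images of the $e_j$ generate each homotopy group. Therefore $P$ is simple, and its homotopy groups are finitely generated. A surjective endomorphism of a finitely generated abelian group is bijective. So $\Phi\Delta$ is a homotopy equivalence, and Proposition 1 applies.
\end{proof}

It remains to study unanimous maps. Such a map is based, and if $G$ fixes no voter its influences satisfy
\begin{equation}\label{one}
n_1e_1+\dots+n_re_r=1
\end{equation}
on every homotopy group.

\section{Symmetry and $H$-spaces}

This section has three parts. Theorem 3 constructs social choice functions on all finite $H$-spaces when $b(G)=1$. Theorem 4 shows that no other finite complexes need be considered. Theorem 5 shows that exact cyclic symmetry of prime order forces a finite $H$-space to be a homotopy torus. The classification follows by combining them.

\begin{theorem}
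If $b(G)=1$ and the connected finite complex $P$ is an $H$-space, then $P$ has a $G$-social choice function.
\end{theorem}

We first solve the problem in nilpotent groups. Write $\Gamma_1F=F$ and $\Gamma_{c+1}F=[F,\Gamma_cF]$ for the lower central series of a group $F$. Let $F_k$ be the free group on $x_1,\dots,x_k$, on which $G$ acts by permuting the generators.

\begin{proposition}
If $b(G)=1$, then for every $c\ge1$ there is a word $w\in F_k$ whose exponents sum to $1$ and which is fixed by $G$ modulo $\Gamma_{c+1}F_k$.
\end{proposition}

\begin{proof}
On the subgroup generated by the $x_j$ with $j\in O_i$, the group $G$ acts through $G_i$. Define elements of this subgroup by
\[
u_{i,0}=x_i,\qquad u_{i,j+1}=\prod_{\sigma\in G_i}\sigma(u_{i,j}),
\]
taking the factors in any order. We claim that $u_{i,j}$ is fixed by $G$ modulo $\Gamma_{j+1}F_k$. For $j=0$ there is nothing to prove. Suppose the claim holds for $j$, and work modulo $\Gamma_{j+2}F_k$. The elements $\sigma(u_{i,j})$ differ from $u_{i,j}$ by central elements, so they commute with one another. Since $G$ permutes them, it fixes their product. This proves the claim.

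The exponents of $u_{i,c}$ sum to $g_i^c$. Choose integers $t_i$ with $\sum t_ig_i^c=1$, and put $w=u_{1,c}^{t_1}\cdots u_{r,c}^{t_r}$.
\end{proof}

For an orbit of two voters these are the Thue--Morse words, whose symmetry in nilpotent groups is a classical identity of Mal'cev and of Neumann and Taylor \cite{NT}. For the group generated by $(12)(345)$ and $c=2$, one may take
\[
w=(x_1x_2\,x_2x_1)^{-2}\,(x_3x_4x_5\;x_4x_5x_3\;x_5x_3x_4).
\]

To pass from groups to spaces, write $P=|S|$ as before. Let $F$ be the simplicial group which in degree $n$ is free on the $n$-simplices of $S$, with the base simplex set equal to $1$. Let $\eta:S\to F$ be the inclusion of the generators. We use three known results.

(a) The map $|\eta|$ is equivalent to the suspension map $P\to\Omega\Sigma P$ (Milnor \cite{Mi}).

(b) If $P$ is an $H$-space, the suspension map has a left homotopy inverse (James \cite{Ja}).

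(c) Since $S$ is connected, the connectivity of $\Gamma_cF$ tends to infinity with $c$ (Curtis \cite{Cu}).

\begin{proof}[Proof of Theorem 3]
The simplicial set $Q=S^k/G$ has finite dimension. Choose $c$ so that $\Gamma_{c+1}F$ is $(\dim Q)$-connected, and take $w$ from Proposition 3. Substitution in $w$ defines a simplicial map
\[
S^k\longrightarrow F/\Gamma_{c+1}F,\qquad (s_1,\dots,s_k)\longmapsto w(\eta s_1,\dots,\eta s_k).
\]
This map is $G$-invariant, so it factors through $Q$. On the diagonal it is the reduction of $\eta$, since $w(x,\dots,x)=x$.

The surjection $F\to F/\Gamma_{c+1}F$ is a Kan fibration with fibre $\Gamma_{c+1}F$. By the choice of $c$, our map lifts to a map $Q\to F$ which equals $\eta$ on the diagonal. Compose its realization with a left homotopy inverse of $|\eta|$. The result is a $G$-anonymous map $\Psi:P^k\to P$ with $\Psi\Delta$ homotopic to the identity. Now apply Proposition 1.
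\end{proof}

We turn to necessity.

\begin{theorem}
If $G$ fixes no voter and the connected finite complex $P$ has a $G$-social choice function $\Phi$, then $P$ is an $H$-space.
\end{theorem}

With one orbit, (\ref{one}) makes every influence invertible, and the conclusion is immediate, as in \cite{EGH,We}. With several orbits no influence need be invertible. We first find multiplications at finitely many primes.

\begin{proposition}
Under the hypotheses of Theorem {\rm4}, $P_\ell$ is an $H$-space for every nonempty finite set $\ell$ of primes.
\end{proposition}

\begin{proof}
By Proposition 2, $P$ is simple and has finitely generated homotopy groups. Let $M$ be the product of the primes in $\ell$, and choose $N$ with $2^N\ge2M$. Substitute copies of $\Phi$, in disjoint sets of variables, into $\Phi$, and repeat until there are $N$ levels. This gives a map in $k^N$ variables, indexed by sequences $(j_1,\dots,j_N)$ of voters.

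Sort these variables by the sequence $I=(i_1,\dots,i_N)$ of the orbits containing $j_1,\dots,j_N$. There are $n_I=n_{i_1}\cdots n_{i_N}\ge2M$ variables of type $I$, each with influence $e_I=e_{i_1}\cdots e_{i_N}$. By (\ref{one}), $\sum_I n_Ie_I=1$.

Let $m_I$ be the remainder of $n_I$ on division by $M$. For each $I$, give $m_I$ variables of type $I$ the value $x$, another $m_I$ the value $y$, and the rest the value $*$. We obtain a based map $\mu:P\times P\to P$. Its restrictions to the two factors both induce
\[
\sum_I m_Ie_I=1-Me
\]
on homotopy groups, for some endomorphism $e$. By Nakayama's lemma, $1-Me$ is surjective on each $\pi_n(P)\otimes\Z_\ell$. These modules are finitely generated, so it is bijective. Thus both restrictions of the localization of $\mu$ are homotopy equivalences.
\end{proof}

Local multiplications can be assembled when they agree rationally; compare \cite{HMR,Za}. We arrange this agreement one degree at a time.

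\begin{proof}[Proof of Theorem 4]
Let $Y$ be the Postnikov section of $P$ which retains the homotopy groups in degrees at most $N=2\dim P+1$. By Proposition 4, $Y_\ell$ is an $H$-space for every nonempty finite $\ell$. Hence $Y_0$ is an $H$-space too, and is a product of Eilenberg--Mac\,Lane spaces. Clearing denominators gives a rational equivalence
\[
h:Y\longrightarrow E=\prod_{n=1}^NK(A_n,n),
\]
with each $A_n$ free abelian of finite rank. On homotopy groups $h$ has finite kernels and cokernels. Fix a nonempty finite set $\ell$ containing the primes which divide their orders. Then $h$ identifies $Y_{\ell'}$ with $E_{\ell'}$ and $Y_0$ with $E_0$. Moreover, each $\pi_n(Y)\to\pi_n(Y)\otimes\Z_\ell$ is injective.

For a based map $u:K\to Y_\ell$ from a finite complex, let
\[
c_n(u)\in H^n(K;A_n\otimes\Q)
\]
be the components of its composite with $Y_\ell\to E_0$. Call such a class \emph{admissible} if it comes from $H^n(K;A_n\otimes\Z_{\ell'})$. By the pullback (\ref{square}), $u$ lifts to $Y$ up to homotopy as soon as all the $c_n(u)$ are admissible.

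Say that a based map $d:K\to Y_\ell$ has \emph{level} $n$ if $c_j(d)=0$ for $j<n$. The fundamental classes generate $H^*(E_0;\Q)$, so such a map kills rational cohomology in positive degrees below $n$. It therefore kills decomposable classes in degree $n$. This has two consequences. First, for the product with any $u:K\to Y_\ell$,
\begin{equation}\label{add}
c_j(u\cdot d)=c_j(u)+c_j(d)\qquad(j\le n).
\end{equation}
Second, a self-map of $E_0$ which multiplies $\pi_n$ by $t$ multiplies the $n$th fundamental class by $t$, modulo decomposables. Composition with it therefore preserves level $n$ and multiplies $c_n(d)$ by $t$.

\emph{Claim.} For every $v\in H^n(K;A_n\otimes\Q)$ there is a map $d:K\to Y_\ell$ of level $n$ such that $c_n(d)-v$ is admissible.

Let $d_0:K\to E_0$ have component $v$ in degree $n$ and all other components zero. The rationalization of $Y_\ell$ is the mapping telescope of its power maps $\psi_2,\psi_3,\dots$. Since $K$ is finite, $d_0$ factors through a finite stage. This gives a map $K\to Y_\ell$ whose rationalization is $d_0$ followed by a composite of power maps. It has level $n$ and $n$th class $tv$ for some integer $t>0$.

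Write $t=t_1t_2$, where the prime factors of $t_1$ lie in $\ell$ and those of $t_2$ in $\ell'$. The map $\psi_{t_2}$ is a homotopy equivalence of $Y_\ell$. Composing with its inverse and then with $\psi_s$, we realize $st_1v$ for any integer $s>0$. The order of $v$ modulo admissible classes is finite and has no prime factor in $\ell$. Choose $s$ so that $st_1\equiv1$ modulo this order. This proves the claim.

Now let $\lambda:P\to Y_\ell$ be the canonical map. Its classes are admissible, since it factors through $Y$. Start with $u(x,y)=\lambda(x)\cdot\lambda(y)$ on $P\times P$. Suppose inductively that $u$ restricts to $\lambda$ on both factors, up to homotopy, and that $c_j(u)$ is admissible for $j<n$. If $q:P\times P\to P\wedge P$ is the quotient map, then
\[
c_n(u)=\mathrm{pr}_1^*c_n(\lambda)+\mathrm{pr}_2^*c_n(\lambda)-q^*v
\]
for some class $v$ on $P\wedge P$. Take $d:P\wedge P\to Y_\ell$ from the claim, and replace $u$ by $u\cdot(dq)$. The restrictions to the factors keep their homotopy classes. By (\ref{add}), $c_j(u)$ is now admissible for $j\le n$.

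After $N$ steps, $u$ lifts to $Y$. It lifts further to a map $P\times P\to P$, since $\dim(P\times P)<N$. For $n\le N$, the two restrictions of this map induce the identity on $\pi_n(P)\otimes\Z_\ell$, and hence on its subgroup $\pi_n(P)$. As $N>\dim P$, Whitehead's theorem shows that they are homotopy equivalences. So $P$ is an $H$-space.
\end{proof}

The last step separates the tori from the other $H$-spaces.

\begin{theorem}
Let $p$ be a prime, and let the connected finite complex $P$ be an $H$-space. Suppose there is a based map $C:P^p\to P$ which is invariant under cyclic permutation of the variables, and in which the influence of each variable is the identity. Then $P$ is a homotopy torus.
\end{theorem}

For $p=2$ this follows from Hubbuck's theorem \cite{Hu}. The proof below works at every prime and assumes no associativity. Iterated cyclic products appear also in \cite{Uc}. We use three more known results.

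(d) If a connected $H$-space has finitely generated total integral homology, its highest nonzero homology group is infinite cyclic (Browder \cite{Br}).

(e) The union $\SP^\infty(S^n)$ of the symmetric products $\SP^m(S^n)=(S^n)^m/\Sym(m)$ is a $K(\Z,n)$, and the inclusion of $S^n$ generates its $n$th homotopy group (Dold and Thom \cite{DT}).

(f) For $n\ge2$, the ring $H^*(K(\Z,n);\F_p)$ is nonzero in arbitrarily high degrees. Each of its classes is obtained from the mod $p$ fundamental class $\iota$ by Steenrod operations, sums, and products (Serre \cite{Se}, Cartan \cite{Ca}).

\begin{proof}[Proof of Theorem 5]
Let $X$ be the universal cover of $P$. It is a finite-dimensional $H$-space with finitely generated homotopy and homology groups. It suffices to show that $X$ is contractible. For then $P$ is a finite aspherical complex, so its finitely generated abelian fundamental group is torsion free.

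Suppose that $X$ is not contractible. By (d), its localization at $p$ is not contractible either. Let $n\ge2$ be the first degree in which that localization has a nonzero homotopy group. The Hurewicz theorem gives
\[
H_n(X;\F_p)\cong\pi_n(X)\otimes\F_p\ne0.
\]
Choose a based map $s:S^n\to X$ and a class $\xi\in H^n(X;\F_p)$ which takes the value $1$ on it. All cohomology below has coefficients in $\F_p$. By (f), there is a cohomology operation $\Theta$ such that $\Theta(\iota)$ is nonzero and has degree greater than $\dim X$. This class is nonzero on some cycle, and a cycle has compact support. Hence by (e) it is nonzero on $\SP^m(S^n)$ for all large $m$. Fix such an $m$ of the form $p^j$.

The map $C$ has a unique based lift $X^p\to X$. By uniqueness the lift is cyclically invariant, and its influences are again the identity. Substitute it into itself through $j$ levels. We obtain a map $X^m\to X$, with all influences the identity, which is invariant under the $j$-fold wreath product $W$ of the cyclic group of order $p$. The group $W$ is transitive, and it is a Sylow $p$-subgroup of $\Sym(m)$. Put $B=(S^n)^m/W$. Composition with $s^m$, and passage to a further quotient, give maps
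\[
f:B\longrightarrow X,\qquad \pi:B\longrightarrow\SP^m(S^n).
\]
We show that $\pi^*$ is injective and that $f^*\xi=\pi^*\iota$.

For the first assertion, triangulate $(S^n)^m$ as in Proposition 1. The cellular cochains of the two quotients are the $W$-invariant and the $\Sym(m)$-invariant cochains of $(S^n)^m$. Summation over the cosets of $W$ is a cochain map from the former to the latter. On $\Sym(m)$-invariant cochains it is multiplication by the index of $W$, which is prime to $p$. So $\pi^*$ is injective.

For the second, let $B_t\subset B$ be the image of the tuples with at most $t$ coordinates different from the base point. Since $W$ is transitive, $B_1=S^n$. Both $f^*\xi$ and $\pi^*\iota$ take the value $1$ on this sphere. It is therefore enough to prove that $H^n(B_t,B_{t-1})=0$ for $t\ge2$.

The set $B_t\setminus B_{t-1}$ is a finite disjoint union of spaces $(\R^n)^t/L$, where $L$ is a group permuting the factors. Splitting off the average of the $t$ vectors gives
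\[
(\R^n)^t/L\cong\R^n\times(V/L),
\]
where $V$ is the space of tuples with sum zero. For $t\ge2$ the space $V/L$ is connected and noncompact. In cohomology with compact supports,
\[
H_c^n(\R^n\times(V/L))=H_c^0(V/L)=0.
\]
Thus $H^n(B_t,B_{t-1})=H_c^n(B_t\setminus B_{t-1})=0$, and $f^*\xi=\pi^*\iota$.

It follows that $f^*\Theta(\xi)=\pi^*\Theta(\iota)\ne0$. But $\Theta(\xi)$ vanishes, since its degree exceeds $\dim X$. This contradiction proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem 2]
If $G$ fixes voter $j$, take $\Phi(x_1,\dots,x_k)=x_j$. Assume that $G$ fixes no voter. By Proposition 2, weak unanimity and unanimity lead to the same existence problem.

Sufficiency in (i) is Theorem 3. In (ii), choose integers $t_i$ with $\sum t_in_i=1$. On the abelian group $(S^1)^d$ put
\[
\Phi(x_1,\dots,x_k)=\prod_{i=1}^r\prod_{j\in O_i}x_j^{t_i},
\]
and use homotopy invariance. In (iii), apply Proposition 1 to a constant map.

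Conversely, let $\Phi$ be a $G$-social choice function. By Theorem 4, $P$ is an $H$-space, which proves necessity in (i).

Suppose that a prime $p$ divides $b(G)$. Every $G_i$ then contains an element of order $p$, and this element has a cycle of length $p$ in $O_i$. Give every voter outside that cycle the value $*$. What remains of $\Phi$ is a based, cyclically invariant map $C_i:P^p\to P$ in which each variable has influence $e_i$. Using the multiplication of $P$, form the pointwise product of $n_1$ copies of $C_1$, then $n_2$ copies of $C_2$, and so on, with any fixed bracketing. The product is cyclically invariant, and by (\ref{one}) each of its influences is the identity. Theorem 5 shows that $P\simeq(S^1)^d$ for some $d$. This proves necessity in (ii).

Finally, if $a(G)>1$, then $b(G)>1$, so again $P\simeq(S^1)^d$. By (\ref{one}), the identity of $\pi_1(P)=\Z^d$ is divisible by $a(G)$. Hence $d=0$.
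\end{proof}

\section{Extensions of theorems of Chichilnisky, Heal, Weinberger, and Taylor}

Theorem 1 is the case $G=\Sym(k)$ of Theorem 2, and it was not used in the proof. We can now say exactly how much symmetry its conclusion requires.

\begin{corollary}[Extension of the theorem of Chichilnisky, Heal, and Weinberger]
The existence of a $G$-social choice function forces every space of preferences to be contractible if and only if $a(G)>1$. This holds whenever $G$ fixes no voter and is transitive, or has prime power order, or acts on at most four voters.
\end{corollary}

\begin{proof}
If $a(G)>1$, then $G$ fixes no voter and Theorem 2(iii) applies. If $a(G)=1$, the circle has a function. In each of the cases listed, the sizes of the orbits have a common prime factor.
\end{proof}

With five voters, the two intermediate classes of spaces are each characterized by a single problem of social choice.

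\begin{corollary}[Two chambers]
A space of preferences $P$ is an $H$-space if and only if there is a continuous unanimous map $\Phi:P^5\to P$ with
\[
\Phi(x_1,x_2,y_1,y_2,y_3)=\Phi(x_2,x_1,y_2,y_3,y_1).
\]
It is a homotopy torus if and only if there is a continuous unanimous map which is symmetric in $x_1,x_2$ and symmetric in $y_1,y_2,y_3$.
\end{corollary}

\begin{proof}
The first group has $b=1$. The second has $a=1$ and $b=2$.
\end{proof}

Chichilnisky's original impossibility theorem \cite{Ch80} concerns preferences on $\R^n$. The nonzero linear preferences form the sphere $S^{n-1}$. The smooth preferences are unit vector fields on $\R^n$ positively proportional to a gradient, and they are given the sup norm \cite[\S7]{Ch93}.

\begin{corollary}[Extension of the theorems of Chichilnisky and Taylor]
Let $n\ge2$, and suppose that $G$ fixes no voter. There is a $G$-social choice function on the nonzero linear preferences on $\R^n$ if and only if
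\[
n=2\ \text{ and }\ a(G)=1,\qquad\text{or}\qquad n\in\{4,8\}\ \text{ and }\ b(G)=1.
\]
This condition is also necessary for a continuous, unanimous, $G$-anonymous map on the smooth preferences.
\end{corollary}

\begin{proof}
The spheres of positive dimension which are $H$-spaces are $S^1$, $S^3$, and $S^7$ (Adams \cite{Ad}). Only the first is a homotopy torus. This gives the first assertion. Sending a smooth preference $\rho$ to the constant field $\rho(0)$ is a retraction onto the linear preferences. Restricting a function to a retract and composing with the retraction preserves unanimity and $G$-anonymity. This gives the second.
\end{proof}

For $n\ne4,8$ the corollary also follows from Taylor's results \cite{Ta00}. The next statement applies in particular to the averaging of rotations of $\R^3$.

\begin{corollary}[Lie groups]
A compact connected nonabelian Lie group has a $G$-social choice function if and only if $b(G)=1$.
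\end{corollary}

\begin{proof}
Such a group is an $H$-space with $\pi_3\ne0$, so it is not a homotopy torus. If $G$ fixes a voter, then $b(G)=1$. Now apply Theorem 2.
\end{proof}

\section{Market cones and social choice}

We return to the economy of \cite{Ch93}. Each trader $i=1,\dots,H$ has a \emph{market cone} $D_i$, a nonempty open convex cone of prices in $\R^n$. \emph{Limited arbitrage} is the condition $\bigcap_iD_i\ne\emptyset$. For a nonempty coalition $\theta$, put $D^\theta=\bigcup_{i\in\theta}D_i$.

We regard $D^\theta$ as the space of gradients of the linear preferences similar to those of the coalition. Our statement concerns these unions, rather than the spaces of smooth preferences built from them in \cite{Ch93}. We assume that any two cones meet. Then each $D^\theta$ is a connected open set. By the nerve theorem \cite[Corollary 4G.3]{Ha} it is homotopy equivalent to the nerve of the subfamily, so it is a space of preferences.

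\begin{theorem}
Let $D_1,\dots,D_H$ be open convex cones in $\R^n$, any two of which meet, and suppose that $G$ fixes no voter.

{\rm(a)} Under limited arbitrage, every $D^\theta$ has a $G$-social choice function.

{\rm(b)} If limited arbitrage fails, let $\theta$ be a minimal coalition whose cones have empty intersection. Then $D^\theta$ has a $G$-social choice function if and only if
\[
|\theta|=3\ \text{ and }\ a(G)=1,\qquad\text{or}\qquad|\theta|\in\{5,9\}\ \text{ and }\ b(G)=1.
\]

{\rm(c)} If $a(G)>1$, limited arbitrage holds if and only if every $D^\theta$ has a $G$-social choice function. It suffices to consider coalitions of at most $n+1$ traders.

{\rm(d)} If $a(G)=1$, the equivalence in {\rm(c)} fails for some three pairwise intersecting cones of positive prices in $\R^3$.
\end{theorem}

\begin{proof}
Under limited arbitrage the nerve of each subfamily is a simplex, so each $D^\theta$ is contractible. This gives (a).

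In (b) we have $|\theta|\ge3$, and the nerve is the boundary of a simplex with $|\theta|$ vertices. Hence $D^\theta\simeq S^{|\theta|-2}$, and Corollary 3 applies.

By Helly's theorem, a minimal coalition as in (b) has at most $n+1$ members. If $a(G)>1$, neither alternative in (b) occurs. Together with (a), this proves (c).

For (d), take a triangle in the interior of the price simplex of $\R^3$. Let the three cones be spanned by thin open convex neighborhoods of its sides in that simplex. They meet in pairs and have no common point. The union of all three has a function by (b), and each smaller union has one by (a).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ad} J. F. Adams, \emph{On the non-existence of elements of Hopf invariant one}, Ann. of Math. \textbf{72} (1960), 20--104.

\bibitem{Au} G. Aumann, \emph{\"Uber R\"aume mit Mittelbildungen}, Math. Ann. \textbf{119} (1944), 210--215.

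\bibitem{BH} L. Bartholdi, W. Hann-Caruthers, M. Josyula, O. Tamuz, and L. Yariv, \emph{Equitable voting rules}, Econometrica \textbf{89} (2021), 563--589.

\bibitem{Br} W. Browder, \emph{Torsion in $H$-spaces}, Ann. of Math. \textbf{74} (1961), 24--51.

\bibitem{BG} D. Bubboloni and M. Gori, \emph{Symmetric majority rules}, Math. Social Sci. \textbf{76} (2015), 73--86.

\bibitem{Ca} H. Cartan, \emph{Alg\`ebres d'Eilenberg--Mac\,Lane et homotopie}, S\'eminaire Henri Cartan \textbf{7} (1954/55).

\bibitem{Ch80} G. Chichilnisky, \emph{Social choice and the topology of spaces of preferences}, Adv. Math. \textbf{37} (1980), 165--176.

\bibitem{Ch93} G. Chichilnisky, \emph{Intersecting families of sets and the topology of cones in economics}, Bull. Amer. Math. Soc. \textbf{29} (1993), 189--207.

\bibitem{CH} G. Chichilnisky and G. Heal, \emph{Necessary and sufficient conditions for a resolution of the social choice paradox}, J. Econom. Theory \textbf{31} (1983), 68--87.

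\bibitem{Cu} E. B. Curtis, \emph{Some relations between homotopy and homology}, Ann. of Math. \textbf{82} (1965), 386--413.

\bibitem{DT} A. Dold and R. Thom, \emph{Quasifaserungen und unendliche symmetrische Produkte}, Ann. of Math. \textbf{67} (1958), 239--281.

\bibitem{Ec} B. Eckmann, \emph{R\"aume mit Mittelbildungen}, Comment. Math. Helv. \textbf{28} (1954), 329--340.

\bibitem{EGH} B. Eckmann, T. Ganea, and P. J. Hilton, \emph{Generalized means}, Studies in Mathematical Analysis and Related Topics, Stanford Univ. Press, 1962, pp. 82--92.

\bibitem{Ha} A. Hatcher, \emph{Algebraic topology}, Cambridge Univ. Press, 2002.

\bibitem{HMR} P. Hilton, G. Mislin, and J. Roitberg, \emph{Localization of nilpotent groups and spaces}, North-Holland, 1975.

\bibitem{Hu} J. R. Hubbuck, \emph{On homotopy commutative $H$-spaces}, Topology \textbf{8} (1969), 119--126.

\bibitem{Ja} I. M. James, \emph{Reduced product spaces}, Ann. of Math. \textbf{62} (1955), 170--197.

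\bibitem{La} P. S. Landweber, \emph{Symmetric maps between spheres and equivariant $K$-theory}, Topology \textbf{9} (1970), 55--61.

\bibitem{MP} J. P. May and K. Ponto, \emph{More concise algebraic topology}, Univ. of Chicago Press, 2012.

\bibitem{Mi} J. Milnor, \emph{On the construction $FK$}, in J. F. Adams, Algebraic Topology: A Student's Guide, Cambridge Univ. Press, 1972.

\bibitem{NT} B. H. Neumann and T. Taylor, \emph{Subsemigroups of nilpotent groups}, Proc. Roy. Soc. London Ser. A \textbf{274} (1963), 1--4.

\bibitem{Se} J.-P. Serre, \emph{Cohomologie modulo $2$ des complexes d'Eilenberg--MacLane}, Comment. Math. Helv. \textbf{27} (1953), 198--232.

\bibitem{Sp} E. H. Spanier, \emph{Algebraic topology}, McGraw-Hill, 1966.

\bibitem{Ta77} W. Taylor, \emph{Varieties obeying homotopy laws}, Canad. J. Math. \textbf{29} (1977), 498--527.

\bibitem{Ta00} W. Taylor, \emph{Spaces and equations}, Fund. Math. \textbf{164} (2000), 193--240.

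\bibitem{Ta14} W. Taylor, \emph{Classification of finite-dimensional compact topological algebras, preliminary report}, arXiv:1402.3734.

\bibitem{Uc} J. Ucci, \emph{On cyclic and iterated cyclic products of spheres}, Osaka J. Math. \textbf{8} (1971), 393--404.

\bibitem{We} S. Weinberger, \emph{On the topological social choice model}, J. Econom. Theory \textbf{115} (2004), 377--384.

\bibitem{Za} A. Zabrodsky, \emph{Hopf spaces}, North-Holland, 1976.

\end{thebibliography}
\end{document}
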